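\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Radar Waveform Design in Polynomial Time\\ via Higher-Order Semidefinite Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ambiguity function (AF) of a pulse of length $N$ consists of $N^2$ quartic polynomials in the pulse, and waveform design asks for its inverse. A recent convex program can perform the inversion, but it needs an anchor close to the unknown pulse, and that anchor comes from a heuristic. This paper proves that for random pulses the whole problem can be solved in polynomial time, \textit{with no initial guess, at every fixed signal-to-noise ratio, and from every fixed fraction of the samples}. For a broad class of pulses, including band-limited random-phase pulses and phase codes, the algorithm returns a waveform with the prescribed AF, and a list containing the pulse, both to any fixed accuracy. For white Gaussian pulses the sampling pattern may be arbitrary, and the AF is then matched on that pattern. For such pulses and a random pattern, a single estimate converges to the pulse up to trivial ambiguities, and without noise the anchored program recovers it exactly. The method is a semidefinite lifting of constant order. Its analysis rests on an operator inequality showing that every good solution of the lifting overlaps a trivial ambiguity of the pulse.
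\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} Woodward~\cite{woodward}, a radar pulse $x\in\C^N$ has been judged by its ambiguity function (AF),
\begin{equation}
A_x[\tau,f]=\Big|\sum_{n=0}^{N-1}x[n]\,\overline{x[n-\tau]}\,e^{-2\pi inf/N}\Big|^2,\qquad(\tau,f)\in\Z_N^2 .
\label{eq:af}
\end{equation}
The synthesis of a pulse from a prescribed AF is almost as old~\cite{sussman}. At best the pulse is determined up to four \emph{trivial ambiguities}: a global phase (T1), a cyclic translation (T2), a reflection (T3), and a modulation by a whole number of bins (T4).

Uniqueness is known for almost all Hermite signals and pulse trains~\cite{bgj}, and for almost all band-limited pulses~\cite{pmsa}. Much less is known about computation. The solver of~\cite{pmsa} is only guaranteed to reach a critical point, and WaveMax~\cite{wavemax} treats a different AF, built on the fractional Fourier transform. For~\eqref{eq:af}, Pinilla~\cite{wavex} proposed a convex program in the style of~\cite{br,gs}, which selects the feasible matrix best aligned with an \emph{anchor}. It is exact if a dual certificate exists. Existence is not proved there, and the anchor is computed by a non-convex iteration from a random start. The global search has thus moved into the anchor, and its tractability was left open.

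The difficulty has a standard form. By~\eqref{eq:twirl} below, the AF is equivalent to a fourth-order tensor whose $N^2$ components are the time-frequency shifts of $x$. Rank $N^2$ is the threshold at which polynomial-time methods for tensor decomposition stop~\cite{gm,mss}. The closest result, by Jha, Mazzali and Xu~\cite{jmx}, crosses this threshold in quasi-polynomial time for independent components, by comparing a quartic and an octic operator. Orbits of other groups are treated at order three in~\cite{mw}. Here all the components are built from only $N$ random numbers, and the reflection gives the tensor a second decomposition.

This paper gives, to our knowledge, the first global polynomial-time guarantee for inverting~\eqref{eq:af} that needs no band limit and tolerates a constant level of noise. Its contributions are: (i) a lifting of constant order, in which the AF is linear and no anchor appears; (ii) an operator inequality, free of logarithmic factors, that certifies this lifting; (iii) waveform synthesis and list recovery from noisy and incomplete AFs; and (iv) exact recovery of white pulses by the program of~\cite{wavex}, with a computed anchor and no unverified condition.

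Several tools are borrowed. The lifting is a symmetric extension~\cite{dps}, related to the Kikuchi hierarchy~\cite{wem,kx}. Its spectral constraints and Gaussian rounding follow Ma, Shi and Steurer~\cite{mss}. Bounding a random matrix through its action on low-degree polynomials is the method of~\cite{fock}, and bounds through flattenings appear in~\cite{chaos}. The main new step is the computation in Section~\ref{sec:white}, where the trivial ambiguities emerge from the commutation relations of a family of projections.

\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. Arrays on $\Z_N^2$ carry the norms $\|\cdot\|_r$. The map $\vc$ stacks rows. Matrix errors are in the spectral norm. A \emph{state} is a positive semidefinite (PSD) matrix of trace one. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. Running times count arithmetic operations.

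\section{Problem Formulation}

For $a=(\tau,f)$ let $B_a=\Phi_\tau^H\operatorname{diag}(e^{-2\pi inf/N})$, where $(\Phi_\tau x)[n]=x[n-\tau]$. Then $A_x[a]=|x^HB_ax|^2$. These unitary matrices satisfy $\tr(B_a^HB_b)=N1_{a=b}$ and $B_aB_b=\omega(a,b)B_bB_a$, where $\omega$ is a nondegenerate alternating bicharacter of $\Z_N^2$. Also, $B_aB_b$ is a unimodular multiple of $B_{a+b}$. Put $U_a=B_a\otimes B_a^H$, so that $U_{-a}=U_a^H$. Expanding in the basis $(B_a)$ gives
\begin{gather}
\sum_a|\tr(B_aZ)|^2=N\|Z\|_F^2,\qquad\sum_bB_bZB_b^H=N\tr(Z)I,\label{eq:pars}\\
\sum_bB_b^{\otimes2}\,V\,(B_b^H)^{\otimes2}=\sum_a\tr(U_a^HV)\,U_a .\label{eq:twirl}
\end{gather}
Write $A=A_x$ and $X=xx^H$. For $V=X\otimes X$, the right side of~\eqref{eq:twirl} is $\sum_aA[a]U_a$.

Let $(Jx)[n]=x[-n]$, so that $JB_aJ=B_{-a}$. Let $\cG$ consist of the $2N^2$ matrices $B_b$ and $B_bJ$. We set
\[
v_G=Gx/\|x\|,\qquad\dist(y,x)=\min_{G\in\cG,\ \phi\in\mathbb R}\|y-e^{i\phi}Gx\| .
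\]

The pulse is $x=L\zeta$, where $L\in\C^{N\times N}$ is known, $\|L\|_F=1$ and $\|L\|^2\le\kappa/N$. The entries of $\zeta$ are i.i.d.\ with $\E|\zeta_t|^2=1$. They are either standard complex Gaussian, or bounded with a law invariant under multiplication by $i$. This covers uniform and quadriphase codes and OFDM symbols with square QAM data. It also covers pulses with a prescribed amplitude spectrum and random spectral phases, as tested in~\cite{pmsa,wavex}, when the bandwidth is proportional to $N$. The pulse is \emph{white} if $x\sim\mathcal{CN}(0,I/N)$. Its direction is then uniform on the sphere.

The data are
\[
Y[a]=A[a]+\sigma\xi_a/N,\qquad a\in\Omega,
\]
with i.i.d.\ standard normal $\xi_a$, and $x$, $\Omega$, $\xi$ are independent. Since $\|A\|_2$ turns out to be of order one, a fixed $\sigma$ means a fixed signal-to-noise ratio. We consider two settings.
\begin{description}
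\item[S1] The pulse is any of the above, and $\Omega$ contains each $a$ independently with probability $p_0$.
\item[S2] The pulse is white, and $\Omega$ is an arbitrary set of at least $p_0N^2$ points.
\end{description}
The complete AF is S1 with $p_0=1$. Setting S2 allows decimated delays and patterns that miss the origin. The quantities $\kappa$, $p_0>0$, $\sigma\ge0$ and the law of $\zeta_t$ are fixed and known, and constants may depend on them.

\subsection{Convex Program and Recovery Guarantees}

Let $p=|\Omega|/N^2$; w.h.p.\ $p\ge p_0/2$. Let $w$ be the even part of the array $1_\Omega/p$. Let $D$ be the even part of $1_\Omega\,(Y-\E A)/p$, where the mean AF $\E A$ is computed from the model. For a permutation-invariant state $W$ on $(\C^N)^{\otimes(\ell+1)}$, let $W_{(r)}$ be its partial trace onto $r$ factors. With constants $\ell$ and $\Gamma$ chosen below, the program is
\begin{equation}
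\underset{W}{\text{maximize}}\ \sum_aD[a]\tr(U_aW_{(2)})\quad\text{subject to}\quad W_{(2)}\preceq\frac{\Gamma}{N^2}I,\quad W_{(4)}\preceq\frac{\Gamma}{N^2}I,
\tag{R}\label{eq:R}
\end{equation}
over all such states. Algorithm~\ref{alg} rounds its solution.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. In S1 and in S2, Algorithm~\ref{alg} runs in time $O(N^{C})$, with an exponent independent of $\varepsilon$. W.h.p.\ it returns a list $\cL$ and a waveform $\hat x\in\cL$ such that
\[
\min_{y\in\cL}\dist(y,x)\le\varepsilon,\qquad\sum_{a\in\Omega}\big|A_{\hat x}[a]-A[a]\big|\le\varepsilon\|A\|_1 .
\]
In S1 the last bound holds with the sum taken over all of $\Z_N^2$.
\end{theorem}

A list cannot be avoided in this generality. For example, if $N$ is even and only even delays are measured, the phase between the even and the odd samples of $x$ is invisible. For white pulses in S1 there is a single answer. Given an anchor $W_0$, the program of~\cite{wavex}, without a band restriction, is
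\begin{equation}
\underset{V\succeq0}{\text{maximize}}\ \tr(W_0V)\quad\text{subject to}\quad|\tr(B_aV)|\le\sqrt{A[a]},\quad a\in\Omega\cup\{0\}.
\tag{P}\label{eq:P}
\end{equation}

\begin{theorem}\label{thm:exact}
Let $x$ be white, in setting S1, and let $\varepsilon\le0.1$. W.h.p.\ the polish of Algorithm~\ref{alg} returns a vector $\tilde x$ with $\dist(\tilde x,x)=O(N^{-1/1600})$. If moreover $\sigma=0$ and $A[0]$ is known, then w.h.p.\ the unique solution of~\eqref{eq:P} with $W_0=\tilde x\tilde x^H$ is $GXG^H$ for some $G\in\cG$.
\end{theorem}

\subsection{The Certificate}

Number the tensor factors $0,\dots,\ell$, and let $U_a^j$ be $U_a$ acting on factors $0$ and $j$. For a real even array $F$ put
\[
H(F)=\frac1\ell\sum_{j=1}^\ell\sum_aF[a]U_a^j,\qquad M_F(Z)=\sum_aF[a]\tr(B_a^HZ)B_a,
\]
and define $\hat F$ by $F[a]=\sum_c\hat F[c]\,\omega(c,a)$. The objective of~\eqref{eq:R} is $\tr(H(D)W)$. For $\ell\ge4$, let $S$ be the average, over distinct $j_1,\dots,j_4\in\{1,\dots,\ell\}$, of $\sum_{G\in\cG}(GXG^H)^{\otimes5}$ acting on factors $0,j_1,\dots,j_4$. This operator measures overlap with the trivial ambiguities of $x$.

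The \emph{Wick product} $\wick{Z_1\cdots Z_n}$ of random variables is the coefficient of $\lambda_1\cdots\lambda_n$ in $e^{\sum\lambda_iZ_i}/\E e^{\sum\lambda_iZ_i}$. It is multilinear, has mean zero for $n\ge1$, and factorizes over independent groups. With $Z_I=\prod_{i\in I}Z_i$, it satisfies~\cite{lm}
\begin{equation}
Z_1\cdots Z_n=\sum_I\wick{Z_I}\,\E Z_{I^c},\qquad\wick{Z_1\cdots Z_n}=\sum_IZ_I\sum_\pi\prod_{b\in\pi}\big(-\operatorname{cum}(Z_i:i\in b)\big),
\label{eq:wick}
\end{equation}
where $\pi$ runs over the partitions of $I^c$ and $\operatorname{cum}$ is the joint cumulant. Let $A^\circ[a]=\wick{(x^HB_ax)(x^HB_a^Hx)}$, the Wick product being taken in the entries of $x$ and $\bar x$. Let $H=H(A^\circ)$. Then
\[
D=wA^\circ+D_{\rm r}+D_{\rm n},\qquad D_{\rm r}=w\,(A-\E A-A^\circ),
\]
where $D_{\rm n}$ is the contribution of the noise.

\begin{theorem}\label{thm:cert}
There are constants $K\ge1$ and $\Gamma\ge2$ with the following property. Fix $\theta>0$, and let $w'$ be a real even array, independent of $x$, with $\|w'\|_\infty=O(1)$. Let $4\le\ell\le N^{1/200}$ and $\eta=C\ell^{-1/2}$, where $C$ may depend on $\theta$ and on the bound for $w'$, but not on $\ell$. W.h.p.:
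\begin{enumerate}
\item[(a)] $K^{-3}S-\eta I\preceq H\preceq(\theta+\eta)I+(K/\theta)^3S$.
\item[(b)] $\|H(w'A^\circ)\|\le2K^2\|\widehat{w'}\|_\infty+\eta$ and $\|H(D_{\rm n})\|\le\eta$. Also $\|\sum_aA^\circ[a]U_a\|=O(1)$.
\item[(c)] If $x$ is white, then $\|H^4-S\|\le\eta$.
\item[(d)] $\|x\|=1+O(N^{-2/5})$, and $\sum_G(v_Gv_G^H)^{\otimes r}\preceq\Gamma I$ for all $r\ge2$.
\item[(e)] $\tr(H(D_{\rm r})W)$ and $M_{D_{\rm r}}(hy^H)$ are $O(N^{-2/5})$, uniformly over feasible $W$ and unit vectors $h,y$.
\end{enumerate}
\end{theorem}

The upper bound in (a) says that a state with a large objective must overlap the trivial ambiguities. The error $\eta$ contains no $\log N$, which is why a constant $\ell$ suffices. The proof is in Section~\ref{sec:cert}.

\section{The Algorithm}\label{sec:alg}

The algorithm has three steps. The initialization rounds~\eqref{eq:R} to a set of anchors. The refinement turns each anchor into a subspace of bounded dimension. The polish singles out the pulse.

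\begin{algorithm}[t]
\caption{Waveform from the AF samples $Y$ on $\Omega$}\label{alg}
\begin{algorithmic}[1]
\Statex \textit{Initialization}
\State Find a feasible $W$ for~\eqref{eq:R} within $K^{-3}/4$ of the optimum
\For{$N^{C_1}$ independent standard Gaussian Hermitian $N^2\times N^2$ matrices $Z$}
\State Reshape each eigenvector of $\Psi(Z)=N^2\tr_{3,4}[(I\otimes Z)W_{(4)}]$ to an $N\times N$ matrix
\State Record the left singular vectors of these matrices as anchors
\EndFor
\Statex \textit{Refinement}
\For{each anchor $y$}
\State In S1, $h\gets y$. In S2, $h\gets$ a unit eigenvector of $M'_y=\sum_aD[a]B_ayy^HB_a^H$ for its eigenvalue of largest modulus
\State $E_y\gets$ span of the right singular vectors of $M_D(hy^H)$ with singular value above $\theta_1$
\State If $\dim E_y\le C_2$, add to $\cL$ an $\varepsilon_1$-net of the unit sphere of $E_y$, rounded to $N^{-1}\Z[i]^N$
\EndFor
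\State $\hat x\gets\arg\min_{y\in\cL}\|A_y-Y\|_{\cL}$, with the seminorm~\eqref{eq:semi}
\Statex \textit{Polish (white pulse in S1)}
\State $y\gets$ the normalized member of $\cL$ that maximizes $y^HM_D(yy^H)y$
\State $\tilde x\gets$ the leading unit eigenvector of $M_D(yy^H)$; if $\sigma=0$, solve~\eqref{eq:P} with $W_0=\tilde x\tilde x^H$
\end{algorithmic}
\end{algorithm}

We first draw some consequences of Theorem~\ref{thm:cert}. The array $\hat w$ is real and even, with $\hat w[0]=1$ and $\|\hat w\|_2^2\le1/p$. For a fixed $\delta\in(0,1)$ let $\cC=\{c:|\hat w[c]|>\delta\}$. This set has bounded size, and $\sum_{c\in\cC}|\hat w[c]|\le1/(p\delta)$. Conjugation by $B_c$ on factor $0$ multiplies $U_a^j$ by $\omega(c,a)$. Hence (b), with $w'=w-\sum_{c\in\cC}\hat w[c]\omega(c,\cdot)$, gives
\begin{equation}
\Big\|H(wA^\circ+D_{\rm n})-\sum_{c\in\cC}\hat w[c]\,B_cHB_c^H\Big\|\le2K^2\delta+2\eta .
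\label{eq:pattern}
\end{equation}

Write $M=M_D$ and $M_0=M_{A^\circ}$. For a unit vector $y$, let $\mu_G=|y^Hv_G|^2$ and let $\iota$ be the isometry $h\mapsto h\otimes y^{\otimes\ell}$. Then
\begin{equation}
\iota^HH(F)\iota=M_F(yy^H),\qquad\iota^HS\iota=S_y:=\|x\|^{10}\sum_G\mu_G^4\,v_Gv_G^H .
\label{eq:compress}
\end{equation}
The right sides do not involve $\ell$. To study them we may therefore use Theorem~\ref{thm:cert} at $\ell=\lfloor N^{1/200}\rfloor$, where $\eta=O(N^{-1/400})$. This level occurs only in the analysis, and the resulting bounds hold for all $y$ simultaneously. In S1, Hoeffding's inequality gives $\|\widehat{w-1}\|_\infty=O(\sqrt{\log N}/N)$ w.h.p. So (b) and (e) yield
\begin{equation}
M(yy^H)=M_0(yy^H)+O(N^{-1/400})\qquad\text{in S1}.
\label{eq:random}
\end{equation}

Call a subset of $\cG$ \emph{small} if it has $O(N^{1/4})$ elements. By (d), $\sum_G\mu_G^2\le\Gamma$, so $\cG_y=\{G:\mu_G>N^{-1/8}\}$ is small. Below, the constant in $O(\delta)$ does not depend on $\delta$, and $N$ is large in terms of $\delta$.

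\begin{lemma}\label{lem:spec}
Let $x$ be white. W.h.p.\ the following hold for all unit vectors $y,h$. The Gram matrix of the $v_G$ over any small set is $I+O(N^{-1/5})$. For every small $\cG'\supseteq\cG_y$,
\begin{equation}
M_0(yy^H)=\sum_{G\in\cG'}\mu_G\,v_Gv_G^H+O(N^{-1/1600}).
\label{eq:spec}
\end{equation}
There are coefficients $m_G$ with small support and $\|m\|_2\le2p^{-1/2}$ such that
\begin{equation}
M(hy^H)=\sum_Gm_G\,v_Gv_G^H+O(\delta).
\label{eq:normal}
\end{equation}
Finally, for every $G\in\cG$,
\begin{equation}
v_G^HM(v_Gy^H)\,y=\mu_G+O(\delta).
\label{eq:cross}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $G\ne G'$ the unitary $G^HG'$ has trace at most $2$ in modulus. The Hanson--Wright inequality~\cite{rv} and a union bound give, w.h.p.,
\begin{equation}
\max_{G\ne G'}|v_G^Hv_{G'}|=O\big(\sqrt{\log N/N}\big).
\label{eq:incoh}
\end{equation}
This proves the claim on Gram matrices. On a small set, the matrix with columns $v_G$ is therefore within $O(N^{-1/5})$ of one with orthonormal columns $\tilde v_G$.

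Abbreviate $M_0(yy^H)$ to $M_0$. The difference $H\iota-\iota M_0$ is the average over $j$ of $(I-yy^H)_j\sum_aA^\circ[a]U_a^j\iota$. These $\ell$ terms are bounded, by (b), and have orthogonal ranges. Thus $H\iota=\iota M_0+O(\ell^{-1/2})$, and (c) gives $M_0^4=S_y+O(N^{-1/400})$. The terms of $S_y$ outside $\cG'$ have total trace $O(N^{-1/4})$. Hence
\[
M_0^4=\sum_{G\in\cG'}\mu_G^4\tilde v_G\tilde v_G^H+O(N^{-1/400}).
\]
By (a), $M_0\succeq-\eta I$. Since $\|P^{1/4}-Q^{1/4}\|\le\|P-Q\|^{1/4}$ for PSD matrices~\cite[Thm.~X.1.1]{bhatia}, \eqref{eq:spec} follows.

Now compress~\eqref{eq:pattern} by $\iota$, use (e) and~\eqref{eq:spec}, and polarize with $hy^H=\frac14\sum_{r=0}^3i^r(h+i^ry)(h+i^ry)^H$. For a suitable small $\cG'$ this gives
\[
M(hy^H)=\sum_{c\in\cC}\sum_{G\in\cG'}\hat w[c]\,(y^Hv_G)(v_G^Hh)\,B_cv_Gv_G^HB_c^H+O(\delta).
\]
Up to phases, the $B_c$ act freely on the vectors $v_G$. Also $\sum_{\cG'}|y^Hv_G||v_G^Hh|\le2$. Young's inequality now gives~\eqref{eq:normal}. For~\eqref{eq:cross} take $h=v_G$ and include $G$ in $\cG'$. By~\eqref{eq:incoh}, all terms other than the one indexed by $(0,G)$ contribute $o(1)$ in total, and $\hat w[0]=1$.
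\end{IEEEproof}

\subsection{Initialization}

\begin{proposition}\label{prop:anchor}
There are constants $\ell$, $C_1$ and $c_1>0$ such that w.h.p.\ some anchor $y$ satisfies $|y^Hv_G|\ge c_1$ for some $G\in\cG$.
\end{proposition}

\begin{IEEEproof}
Put $\gamma=K^{-3}$ and $u=x/\|x\|$. The state $N^{-2}\sum_b(B_buu^HB_b^H)^{\otimes(\ell+1)}$ is feasible by (d). Its objective is $u^HM(uu^H)u$. This is at least $\gamma-o(1)$, by (a), \eqref{eq:compress} and~\eqref{eq:random} in S1, and by~\eqref{eq:cross} in S2. So the computed $W$ has objective at least $3\gamma/4-o(1)$.

Set $\delta=\gamma/(16K^2)$ and $\theta=\gamma p_0\delta/24$. Choose the constant $\ell$ so that $\eta\le\theta$. By (e) and~\eqref{eq:pattern},
\[
\sum_{c\in\cC}\hat w[c]\tr(HB_c^HWB_c)\ge\gamma/4 .
\]
So one of the states $W'=B_c^HWB_c$ has $|\tr(HW')|\ge3\theta$. The lower bound in (a) makes this trace positive. The upper bound then gives $\tr(SW')\ge\theta^4/K^3$. In $S$, bound the matrix on factor $0$ by $\|x\|^2I$. The states $W$ and $W'$ agree on the other factors, and $|\cG|=2N^2$. Hence some $v=v_G$ satisfies
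\begin{equation}
(v^{\otimes4})^HW_{(4)}v^{\otimes4}\ge c_0N^{-2},\qquad c_0=\theta^4/(3K^3).
\label{eq:overlap}
\end{equation}

Let $P=(vv^H)^{\otimes2}$. Write $Z=tP+Z'$, where $t$ is standard normal and independent of $Z'$. The constraints of~\eqref{eq:R} give
\[
\E\,\Psi(Z)^2=N^4\tr_{3,4}\big(W_{(4)}^2\big)\preceq\Gamma N^2W_{(2)}\preceq\Gamma^2I .
\]
Jensen's inequality and the bound for matrix Gaussian series~\cite[Thm.~4.1.1]{tropp} give $\E\|\Psi(Z')\|\le\Gamma\sqrt{2\log(2N^2)}$. So $\|\Psi(Z')\|\le5\Gamma\sqrt{\log N}$ with probability at least $1/2$. Independently, $t\ge(40\Gamma/c_0)\sqrt{\log N}$ with probability $N^{-O(1)}$. For a large $C_1$, w.h.p.\ both events occur in some trial. In that trial $\|\Psi(Z)/t-\Psi(P)\|\le c_0/8$.

The matrix $\Psi(P)$ is PSD with trace at most $\Gamma$. By~\eqref{eq:overlap}, its quadratic form at $v\otimes v$ is at least $c_0$. Thus $\Psi(Z)/t$ has norm at most $2\Gamma$, has at most $8\Gamma/c_0$ eigenvalues above $c_0/4$, and has quadratic form at least $7c_0/8$ at $v\otimes v$. The corresponding eigenvectors carry at least $c_0/(4\Gamma)$ of the squared norm of $v\otimes v$. One of them, reshaped to a matrix $V$, therefore has $|v^HV\bar v|\ge c_1:=c_0/(6\Gamma)$. Let $s_i$ and $y_i$ be the singular values and left singular vectors of $V$. Then $\sum_is_i^2|y_i^Hv|^2=\|V^Hv\|^2\ge c_1^2$ and $\sum_is_i^2=1$. So some $|y_i^Hv|\ge c_1$.
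\end{IEEEproof}

\subsection{Refinement}

\begin{proposition}\label{prop:refine}
For every fixed $\varepsilon_1>0$ there are constants $\theta_1$ and $C_2$ such that w.h.p.\ the following holds. For every unit $y$ with $\max_G|y^Hv_G|\ge c_1$, the space $E_y$ has dimension at most $C_2$, and some $v_G$ lies within $\varepsilon_1$ of it.
\end{proposition}

\begin{IEEEproof}
In S1, (a), \eqref{eq:compress} and~\eqref{eq:random} give
\[
K^{-3}S_y-o(1)I\preceq M(yy^H)\preceq(\theta_1/2+o(1))I+(2K/\theta_1)^3S_y .
\]
So $E_y$ is spanned by the eigenvectors with eigenvalue above $\theta_1$. By (d), $\tr S_y\le2\Gamma$. Taking the trace of the upper bound over $E_y$ therefore bounds $\dim E_y$. Let $|y^Hv_G|\ge c_1$. For a unit $z\perp E_y$, the lower bound gives $K^{-3}c_1^8|z^Hv_G|^2\le\theta_1+o(1)$. It suffices to take $\theta_1=K^{-3}c_1^8\varepsilon_1^2/2$.

In S2 take $\theta_1=c_1^2/2$. The Hermitian matrix $M'_y$ satisfies $M'_yz=M(zy^H)y$ for all $z$. By~\eqref{eq:cross} and the choice of $h$,
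\[
\|M(hy^H)\|\ge\|M'_yh\|=\|M'_y\|\ge c_1^2-O(\delta).
\]
By~\eqref{eq:normal}, $\tilde M=M(hy^H)$ is within $O(\delta)$ of the normal matrix $\sum_Gm_G\tilde v_G\tilde v_G^H$. For small $\delta$, Weyl's inequality gives $\dim E_y\le16/(p\theta_1^2)$. Some $G$ has $|m_G|\ge c_1^2-O(\delta)$, and $\|(\tilde M^H\tilde M-|m_G|^2I)v_G\|=O(\delta)$. On $E_y^\perp$ we have $\tilde M^H\tilde M\preceq(c_1^4/4)I$. So $v_G$ is within $O(\delta/c_1^4)$ of $E_y$. This $\delta$ occurs only in the analysis and can be taken as small as needed.
\end{IEEEproof}

The waveform is selected by the minimum-distance rule of~\cite{yatracos}, with the seminorm
\begin{equation}
\|F\|_\cL=\max_{y,y'\in\cL}\Big|\sum_{a\in\Omega}\operatorname{sgn}\big(A_y[a]-A_{y'}[a]\big)F[a]\Big| .
\label{eq:semi}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Program~\eqref{eq:R} has polynomial size, and the normalized identity is strictly feasible. It can thus be solved to constant accuracy in polynomial time. There are at most $N^{C_1+3}$ anchors, and each contributes $O(1)$ vectors to $\cL$. Neither $\ell$ nor $C_1$ depends on $\varepsilon$. This gives the running time.

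By Propositions~\ref{prop:anchor} and~\ref{prop:refine}, some $y_\star\in\cL$ has $\dist(y_\star,x)=O(\varepsilon_1)$. By~\eqref{eq:pars} and the Cauchy--Schwarz inequality,
\[
\|A_y-A_z\|_1\le N\|yy^H-zz^H\|_F\,(\|y\|^2+\|z\|^2).
\]
So $\|A_{y_\star}-A\|_1=O(\varepsilon_1N)$. The grid $N^{-1}\Z[i]^N$ has $e^{O(N\log N)}$ points of norm at most $2$. A union bound over pairs of them gives $\|Y-A\|_\cL=O(\sqrt{N\log N})$ w.h.p. Hence
\[
\sum_{a\in\Omega}\big|A_{\hat x}[a]-A_{y_\star}[a]\big|=\|A_{\hat x}-A_{y_\star}\|_\cL\le2\|A_{y_\star}-Y\|_\cL=O(\varepsilon_1N).
\]
Since $\|A\|_1=N\|x\|^4$, it suffices to take $\varepsilon_1$ to be a small multiple of $\varepsilon$.

It remains to pass from $\Omega$ to $\Z_N^2$ in S1. By~\eqref{eq:twirl} and (d), $\|A\|_2\le\|\sum_aA[a]U_a\|=O(1)$. Also $0\le(A-A_y)_+\le A$. Hoeffding's inequality and a union bound give, for all the grid points $y$,
\[
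p_0\sum_a(A-A_y)_+[a]\le\sum_{a\in\Omega}(A-A_y)_+[a]+O(\sqrt{N\log N}).
\]
Finally, $\|A_{\hat x}-A\|_1=2\sum_a(A-A_{\hat x})_+[a]+N(\|\hat x\|^4-\|x\|^4)$, and the last term is $o(N)$.
\end{IEEEproof}

\subsection{Polish}

Exactness requires the derivative of the AF to be well conditioned. With $z_a=x^HB_ax$, let
\[
\lambda_a(Z)=\re\big(\bar z_a\tr(B_aZ)\big),\qquad d_a(h)=\lambda_a(xh^H+hx^H).
\]
Then $2d_a(h)$ is the derivative of $A[a]$ in the direction $h$. The next lemma is proved in Section~\ref{sec:jac}.

\begin{lemma}\label{lem:jac}
If $x$ is white, then w.h.p.\ $\sum_ad_a(h)^2=1+o(1)$, uniformly over unit $h$ with $h^Hx=0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
By~\eqref{eq:random} and Lemma~\ref{lem:spec}, every unit $y$ satisfies
\[
y^HM(yy^H)y=\sum_{G\in\cG_y}\mu_G^2+o(1),\qquad\sum_{G\in\cG_y}\mu_G\le1+o(1).
\]
Some normalized member of $\cL$ has $\max_G\mu_G\ge0.98$. So the maximizer has one $\mu_G\ge0.95$, and all its others are at most $0.06$. The matrix in~\eqref{eq:spec} then has a constant spectral gap. The Davis--Kahan theorem gives $\dist(\tilde x,x)=O(N^{-1/1600})$.

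For the second claim, scale to $\|x\|=1$. The constraints of~\eqref{eq:P} are invariant under $V\mapsto GVG^H$. We may thus assume that $\rho:=\|W_0-X\|=O(N^{-1/1600})$.

Let $h\perp x$ be a unit vector. Then $d_0(h)=0$, and $\sum_ad_a(h)=0$ by~\eqref{eq:pars}. By~\eqref{eq:incoh} and (d), $\|d(h)\|_4^4=O(N^{-2}\log^2N)$. H\"older's inequality and Lemma~\ref{lem:jac} give
\[
2\sum_ad_a(h)_+=\|d(h)\|_1\ge\|d(h)\|_2^3/\|d(h)\|_4^2\ge cN/\log N .
\]
Next, $d_a(h)=\re(h^Hq_a)$ with $q_a=\bar z_aB_ax+z_aB_a^Hx$, and $\sum_a\|q_a\|^2\le4N$. Symmetrization and contraction~\cite[Ch.~4, 6]{lt} give
\[
\E_\Omega\sup_h\Big|\sum_a(1_\Omega[a]-p_0)\,d_a(h)_+\Big|=O(\sqrt N).
\]
So w.h.p.
\begin{equation}
\sum_{a\in\Omega}d_a(h)_+\ge c'N\|h\|/\log N\qquad\text{for all }h\perp x.
\label{eq:l1}
\end{equation}

Let $V$ be feasible with $\tr(W_0V)\ge\tr(W_0X)$. With $\Pi=I-X$, write $V-X=xh^H+hx^H+Z$, where $h\perp x$ and $Z=\Pi V\Pi-tX$. The constraint at the origin gives $0\le\tr(\Pi V\Pi)\le t$, so $\|Z\|_*\le2t$. The objective gives $0\le-t+\rho(2\|h\|+2t)$, so $t\le4\rho\|h\|$. Feasibility gives $\lambda_a(V-X)\le0$ on $\Omega$. Therefore, by~\eqref{eq:pars},
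\[
\sum_{a\in\Omega}d_a(h)_+\le\sum_a|\lambda_a(Z)|\le N\|Z\|_F\le8\rho N\|h\| .
\]
Together with~\eqref{eq:l1} this forces $h=0$. Then $t=0$ and $V=X$.
\end{IEEEproof}

\section{Proof of the Certificate}\label{sec:cert}

We let a random matrix act by multiplication on polynomials of low degree. For a white pulse, $H$ then becomes close to an average $\Lambda$ of approximate projections, and $S$ becomes close to $\Lambda^4$. Theorem~\ref{thm:cert}(a) follows from scalar inequalities between $t$ and $t^4$.

\subsection{Tools}

Two families of unitaries $(V_a)$ and $(V'_a)$ have \emph{exponent} $s$ if $V_aV'_b=\omega(a,b)^sV'_bV_a$ for all $a,b$. Exponents add under tensor products. Relative to themselves, $B_a$ and $B_a^H$ have exponent $1$, $\bar B_a$ and $B_a^T$ have exponent $-1$, and $U_a$ has exponent $2$.

\begin{lemma}\label{lem:comm}
If the exponent $s$ is a nonzero integer, then for all matrices $R_a,R'_b$ of compatible sizes,
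\[
\Big\|\sum_{a,b}V_a^HV'_b\otimes R'_bR_a^H\Big\|\le|s|N\,\Big\|\sum_aR_aR_a^H\Big\|^{1/2}\Big\|\sum_bR'_bR_b'^H\Big\|^{1/2}.
\]
In particular, if $V'=V$, then $\|\sum_ac_aV_a\|\le\sqrt{|s|N}\,\|c\|_2$.
\end{lemma}

\begin{IEEEproof}
Since $V_a^HV'_b=\omega(a,b)^{-s}V'_bV_a^H$, the sum is a product of three factors. They are the block row $[V'_b\otimes R'_b]_b$, the matrix $[\omega(a,b)^{-s}]_{b,a}\otimes I$, and the adjoint of the block row $[V_a\otimes R_a]_a$. By orthogonality of characters, the middle factor has norm $N\gcd(s,N)$.
\end{IEEEproof}

Let $g\sim\mathcal{CN}(0,I)$, $q=\lceil N^{1/50}\rceil$ and $16q\le k\le32q$. Let $\mathcal P_k$ be the space of vector-valued polynomials in $g,\bar g$ of degree at most $k$, with the $L^2$ inner product. Write $\|Z\|_{[k]}$ for the norm of the compression of an operator $Z$ to $\mathcal P_k$.

We use the following standard facts~\cite[Ch.~3, 4, 13]{janson}. The operators $\alpha_t=\partial/\partial g_t$ and $\beta_t=\partial/\partial\bar g_t$ are two independent families of bosonic annihilation operators. Multiplication by $g_t$ is $\alpha_t^\dagger+\beta_t$, and multiplication by $\bar g_t$ is $\alpha_t+\beta_t^\dagger$. Multiplication by a Wick product is obtained by substituting these expressions and writing all daggered operators on the left. A Wick polynomial with matrix coefficients is thus a sum of boundedly many \emph{terms}
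\[
\sum_{\mathbf t,\mathbf t'}\mathcal K[\mathbf t,\mathbf t']\,c_{t_1}^\dagger\cdots c_{t_r}^\dagger c_{t'_1}\cdots c_{t'_{r'}},
\]
where each $c$ is $\alpha$ or $\beta$ according to a fixed pattern. We call the block matrix $\mathcal K$ the \emph{kernel}. Since $\sum_t\|c_t\psi\|^2\le k\|\psi\|^2$ on $\mathcal P_k$,
\begin{equation}
\|\text{term}\|_{[k]}\le k^{(r+r')/2}\|\mathcal K\| .
\label{eq:kernel}
\end{equation}
Finally, $\mathcal P_k$ is an orthogonal sum of sectors. In each sector the $\alpha$ variables form a symmetric tensor with at most $k$ \emph{slots}, each a copy of $\C^N$. A term of pattern $(\alpha^\dagger)^r\alpha^r$ preserves each sector. It acts there as the sum of its kernel over all ordered $r$-tuples of distinct slots.

\begin{lemma}\label{lem:transfer}
Let $Z$ be a matrix polynomial in $g,\bar g$ of degree at most $16$ and size at most $N^{1+N^{1/200}}$. Let $\mathcal F$ be a $\sigma$-algebra. With probability at least $1-N^{-3}$,
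\[
\|\E[Z\mid\mathcal F]\|\le(1+O(N^{-1/100}))\|Z\|_{[k]} .
\]
If $Z$ is Hermitian, $\|Z\|_{[k]}=O(1)$, and its compression is $\preceq mI$, then with the same probability $\E[Z\mid\mathcal F]\preceq(m+O(N^{-1/100}))I$.
\end{lemma}

\begin{IEEEproof}
By dilation we may assume that $Z$ is Hermitian, of size $d$. For a constant vector $e$, the vectors $Z^je$ with $j\le q$ lie in $\mathcal P_k$. Summing over a basis gives $\E\|Z\|^{2q}\le\E\|Z^q\|_F^2\le d\|Z\|_{[k]}^{2q}$. Apply the inequalities of Jensen and Markov, and note that $(dN^3)^{1/(2q)}=1+O(N^{-1/100})$. For the second claim apply the first to $Z+\|Z\|_{[k]}I$.
\end{IEEEproof}

The next lemma reduces every pulse model to the white one.

\begin{lemma}\label{lem:couple}
There are a constant $K\ge1$ and a coupling of $x$ with a white pulse $x_0=g/\sqrt N$ such that
\[
\E[\wick{P(x_0)}\mid x]=K^{-r}\,\wick{P(x)}
\]
for every polynomial $P$ that is homogeneous of degree $r\le5$ both in the vector and in its conjugate. If $x$ is white, one may take $x_0=x$ and $K=1$.
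\end{lemma}

\begin{IEEEproof}
We first couple $\zeta_t$ with a standard complex Gaussian $g'_t$ so that, for a constant $c\in(0,1]$,
\begin{equation}
\E[\wick{g_t'^{\,r}\bar g_t'^{\,s}}\mid\zeta_t]=c^{r+s}\,\wick{\zeta_t^r\bar\zeta_t^s},\qquad0\le r,s\le5 .
\label{eq:couple}
\end{equation}
If $\zeta_t$ is Gaussian, take $g'_t=\zeta_t$. Otherwise, note that the polynomials on the left are linearly independent on the unit disc. So they have a biorthogonal family of bounded functions $\varphi_{rs}$ in Gaussian $L^2$, and we may arrange $\bar\varphi_{rs}=\varphi_{sr}$. With respect to the product law, use the joint density
\[
1+\sum_{(r,s)\ne(0,0)}c^{r+s}\,\wick{\zeta_t^r\bar\zeta_t^s}\,\varphi_{rs}(g'_t).
\]
It is real, and it is positive for small $c$ because $\zeta_t$ is bounded. Both factors of each summand have mean zero, so the marginals are correct. Biorthogonality gives~\eqref{eq:couple}.

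Do this independently for each $t$. With $\Sigma=LL^H$ and an independent $g''\sim\mathcal{CN}(0,I)$, the vector
\[
x_0=\kappa^{-1/2}Lg'+(I/N-\Sigma/\kappa)^{1/2}g''
\]
is white. Expand $\wick{P(x_0)}$ by multilinearity and factorize over independent variables. Terms involving $g''$ have conditional mean zero, and~\eqref{eq:couple} applies to the others. The claim follows with $K=\kappa/c^2$.
\end{IEEEproof}

\subsection{The White Pulse on Low-Degree Polynomials}\label{sec:white}

In this subsection the pulse is $x_0$. We write $H_0$ for $H$, and $S_0$ for the Wick polynomial $\wick{S}$.

\emph{Step 1: only three terms matter.} The polynomial $\wick{g^HBg}$ has four terms. Their kernels are $B^T$ (pattern $\alpha^\dagger\alpha$), $B$ ($\beta^\dagger\beta$), $\vc B$ ($\beta^\dagger\alpha^\dagger$) and $(\vc B)^T$ ($\alpha\beta$). Hence $\sum_aw'[a]A^\circ[a]U_a^j$ has sixteen terms, with kernels
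\[
N^{-2}\sum_aw'[a]\,U_a^j\otimes\mathcal K_1(B_a)\otimes\mathcal K_2(B_a^H),
\]
where $\mathcal K_1$ and $\mathcal K_2$ range over these four choices. The vectors $\vc B_a$ are orthogonal and have norm $\sqrt N$. Thirteen of the kernels are small:
\begin{itemize}
\item If both choices are unitary but not both $\alpha^\dagger\alpha$, the summands have exponent $2$ or $4$. The norm is $O(N^{-1/2})$ by Lemma~\ref{lem:comm}.
\item If exactly one choice is unitary, the norm is $N^{-3/2}\|w'\|_2=O(N^{-1/2})$ by orthogonality.
\item If one choice is a column and the other a row, the norm is $\|w'\|_\infty/N$.
\end{itemize}
There remain the term $\Lambda_j$ of pattern $(\alpha^\dagger)^2\alpha^2$, the pure creation term $C_j$, and its adjoint. By~\eqref{eq:kernel}, the others have total norm $O(k^2N^{-1/2})$.

\emph{Step 2: the creation terms average out.} Put $c(B)^\dagger=\sum_{t,t'}B[t,t']\beta_t^\dagger\alpha_{t'}^\dagger$, so that
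\[
C_j=N^{-2}\sum_aw'[a]\,U_a^j\,c(B_a)^\dagger c(B_a^H)^\dagger .
\]
Define $\tilde C_j$ by the same formula, with the two creation factors acting on independent copies $g',g''$ of $g$. The isometry $\psi\mapsto\psi((g'+g'')/\sqrt2)$ intertwines $C_j^\dagger$ with $4\tilde C_j^\dagger$. Therefore
\[
\Big\|\sum_jC_j\Big\|_{[k]}^2\le16\sum_{i,j}\|\tilde C_i^\dagger\tilde C_j\|_{[k]} .
\]
By the commutation relations, $c(B)c(B')^\dagger$ is the scalar $\tr(B^HB')$ plus three terms. These have kernels $R(B')R(B)^H$, with $R(B)=B$, $B^T$ or $\vc B$. Insert this twice in $\tilde C_i^\dagger\tilde C_j$, which is a double sum over $a,b$. There are three cases.
\begin{itemize}
\item Two scalars give $N^{-2}\sum_aw'[a]^2(U_a^i)^HU_a^j$. This is $O(1)$ if $i=j$. Otherwise the summands have exponent $2$, and the norm is $O(N^{-1/2})$.
\item One scalar forces $a=b$. Since $\|\sum_aR(B_a)R(B_a)^H\|\le N^2$, and likewise for $B_a^H$, the kernel has norm $O(N^{-4}\cdot N\cdot N^2)$.
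\item With no scalar, Lemma~\ref{lem:comm} applies, because $U^i$ and $U^j$ have exponent $1$ or $2$. Each $R_a$ is $w'[a]$ times a tensor product of two of the matrices above, so $\|\sum_aR_aR_a^H\|=O(N^2)$. The kernel again has norm $O(N^{-4}\cdot N\cdot N^2)$.
\end{itemize}
Thus $\|\tilde C_i^\dagger\tilde C_j\|_{[k]}=O(1_{i=j}+N^{-1/2}+k^4/N)$. With $\Lambda=\ell^{-1}\sum_j\Lambda_j$, Steps 1 and 2 give, for every $1\le\ell\le N^{1/200}$,
\begin{equation}
\|H(w'A^\circ)-\Lambda\|_{[k]}=O(\ell^{-1/2}).
\label{eq:HL}
\end{equation}

\emph{Step 3: the remaining term is built from projections.} On each sector, $\Lambda_j=\sum_{m\ne n}Q^{jmn}$, where $m,n$ are slots and
\[
Q^{jmn}=N^{-2}\sum_aw'[a]\;B_a^{(0)}\otimes(B_a^H)^{(j)}\otimes\bar B_a^{(m)}\otimes(B_a^T)^{(n)} .
\]
Let $P_G$ project onto $\vc G$, and let $P_G^{jm}$ be this projection on factor $j$ and slot $m$. Each of the families $(P_{B_b})_b$ and $(P_{B_bJ})_b$ is an orthogonal resolution of the identity. The matrix $B_a\otimes\bar B_a$ acts as $Z\mapsto B_aZB_a^H$, so it equals $\sum_b\omega(a,b)P_{B_b}$. Its adjoint is $B_a^H\otimes B_a^T$. Hence
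\[
Q^{jmn}=\sum_{b,b'}\widehat{w'}[b-b']\,P^{0m}_{B_b}P^{jn}_{B_{b'}},
\]
a Hermitian matrix of norm $\|\widehat{w'}\|_\infty$.

The four factors can also be paired the other way. The matrix $B_a\otimes B_a^T$ acts as $Z\mapsto B_aZB_a$. It equals $\sum_b\omega(a,b)P_{B_bJ}$ up to a phase depending only on $a$, and its adjoint is $B_a^H\otimes\bar B_a$. For $w'=1$ we obtain two expressions for one projection:
\begin{equation}
Q^{jmn}=\sum_bP^{0m}_{B_b}P^{jn}_{B_b}=\sum_bP^{0n}_{B_bJ}P^{jm}_{B_bJ}.
\label{eq:two}
\end{equation}

The summands of $Q^{jmn}$ and $Q^{j'm'n'}$ have exponent
\[
s=1+1_{j=j'}-1_{m=m'}-1_{n=n'}+1_{m=n'}+1_{n=m'} .
\]
If $s=0$, the two matrices commute. Otherwise their product has norm $O(1/N)$, by Lemma~\ref{lem:comm}. For $j=j'$, we have $s=0$ only when $(m,n)=(m',n')$. So $\Lambda_j^2=\sum_{m\ne n}(Q^{jmn})^2+O(k^4/N)$. The norm of this sum equals that of the block matrix $[Q^{jmn}Q^{jm'n'}]$, which is block diagonal up to $O(k^2/N)$. Hence
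\begin{equation}
\|\Lambda_j\|\le\|\widehat{w'}\|_\infty+O(k^2N^{-1/2}).
\label{eq:Lnorm}
\end{equation}

\emph{Step 4: the trivial ambiguities.} From now on $w'=1$, so $0\preceq\Lambda\preceq(1+O(k^2N^{-1/2}))I$. For distinct $j_1,\dots,j_4$, expand $\Lambda_{j_1}\cdots\Lambda_{j_4}$ into at most $k^8$ products $\prod_iQ^{j_im_in_i}$.

Suppose that two factors of a product have $s\ne0$, and choose such a pair at the least distance. The factors between them commute with both. So the product has norm $O(1/N)$.

Otherwise, any two factors share exactly one of the indices $m$ and $n$. If factors 1 and 2 shared $m$ while factors 1 and 3 shared $n$, then factors 2 and 3 would share neither. So either all $m_i$ coincide and the $n_i$ are distinct, or all $n_i$ coincide and the $m_i$ are distinct. Use the first expression in~\eqref{eq:two} in the first case, and the second expression in the second. The two cases produce the shifts and the reflected shifts, respectively:
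\begin{equation}
\Lambda_{j_1}\cdots\Lambda_{j_4}=\sum_{n_0,\dots,n_4\ \text{distinct}}\ \sum_{G\in\cG}P_G^{0n_0}P_G^{j_1n_1}\cdots P_G^{j_4n_4}+O(k^8/N).
\label{eq:product}
\end{equation}

Compare this with $\wick{\sum_G(Gx_0x_0^HG^H)^{\otimes5}}$. Up to reordering of tensor factors, its kernels have the form $\sum_GR_G\otimes R_G'^H$. Here $R_G$ and $R'_G$ are tensor products of five matrices, each equal to $\vc(G)/\sqrt N$ (from $\alpha$) or $G/\sqrt N$ (from $\beta$). Such a kernel has norm at most $\|\sum_GR_GR_G^H\|^{1/2}\|\sum_GR'_GR_G'^H\|^{1/2}$. If $r$ factors of $R_G$ come from $\beta$, then $\|\sum_GR_GR_G^H\|$ is at most $2N^{-r}$ for $r<5$, and equals $2N^{-3}$ for $r=5$. So every kernel involving $\beta$ has norm at most $2N^{-1/2}$.

The remaining kernel is $\sum_GP_G^{\otimes5}$, and its term is exactly the main term of~\eqref{eq:product}. Tuples $(j_1,\dots,j_4)$ with a repetition form a fraction $O(1/\ell)$ of all tuples. Therefore
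\begin{equation}
\|S_0-\Lambda^4\|_{[k]}=O(1/\ell).
\label{eq:SL}
\end{equation}

\subsection{General Pulses and Noise}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cert}]
We condition on $\Omega$ and $w'$. Each use of Lemma~\ref{lem:transfer} for the pulse conditions on $x$, through Lemma~\ref{lem:couple}.

\emph{Part (b).} The first bound follows from~\eqref{eq:HL}, \eqref{eq:Lnorm} and Lemma~\ref{lem:transfer}. The last bound is the case $\ell=1$, $w'=1$.

The matrix $H(D_{\rm n})$ is the Hermitian part of $\frac{\sigma}{pN\ell}\sum_j\sum_{a\in\Omega}\xi_aU_a^j$. Write $\xi_a=(g_a+\bar g_a)/\sqrt2$ for a new Gaussian vector indexed by $\Omega$. Then $H(D_{\rm n})$ is a bounded combination of operators $\ell^{-1}\sum_jC'_j$ and their adjoints, with $C'_j=N^{-1}\sum_{a\in\Omega}U^j_{\pm a}c_a^\dagger$. Now
\[
C_i'^\dagger C'_j=N^{-2}\sum_{a,b\in\Omega}(U^i_{\pm a})^HU^j_{\pm b}\,(1_{a=b}+c_b^\dagger c_a).
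\]
By Lemma~\ref{lem:comm}, the first part is $O(1_{i=j}+N^{-1/2})$, and the second has a kernel of norm at most $2/N$. So $\|H(D_{\rm n})\|_{[k]}=O(\ell^{-1/2})$, and Lemma~\ref{lem:transfer} applies.

\emph{Cumulants.} The joint cumulant tensor of $r$ copies of $x$ and $r'$ copies of $\bar x$ is a bounded multiple of
\[
L^{\otimes r}\Big(\sum_te_t^{\otimes r}(e_t^{\otimes r'})^H\Big)(L^H)^{\otimes r'},
\]
where $(e_t)$ is the standard basis. It vanishes unless $r\equiv r'\pmod4$. Its norm is $O(N^{-(r+r')/2})$ if $r,r'\ge1$. If $rr'=0$, we call the cumulant \emph{one-sided}, and the bound has an extra factor $\sqrt N$.

\emph{Part (d).} The variance of $\|x\|^2$ is $O(\|L^HL\|_F^2)=O(1/N)$, which gives the first claim. Let $\Delta=X-\Sigma$, and let $\mathsf F$ swap two tensor factors. By~\eqref{eq:wick},
\begin{equation}
X\otimes X=\wick{X\otimes X}+\E(X\otimes X)+(I+\mathsf F)(\Sigma\otimes\Delta)(I+\mathsf F).
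\label{eq:XX}
\end{equation}
Apply the positive map~\eqref{eq:twirl}, which commutes with multiplication by $\mathsf F$. The first term gives $O(1)$ by (b). The second gives $O(1)$, because $\|\E(X\otimes X)\|=O(N^{-2})$ by the cumulant bounds. The third gives a matrix $\preceq4\kappa\|x\|^2I$, by~\eqref{eq:pars} and $\Sigma\otimes\Delta\preceq(\kappa/N)I\otimes X$. Since $Jx$ has the same AF as $x$, the reflected shifts contribute the same sum. This proves the claim for $r=2$, and larger $r$ follow from $v_Gv_G^H\preceq I$.

\emph{Part (e).} By~\eqref{eq:XX}, $(A-\E A-A^\circ)[a]=r_1[a]+r_1[-a]+r_2[a]+r_2[-a]$, where
\[
r_1[a]=\tr(B_a^H\Sigma)\,\wick{x^HB_ax},\qquad r_2[a]=\wick{x^HB_a\Sigma B_a^Hx}.
\]
We have $\sum_a|\tr(B_a^H\Sigma)|^2=N\|\Sigma\|_F^2\le\kappa$. With $x_0$ in place of $x$, the four kernels of $\sum_aw[a]r_1[a]U_a$ therefore have norm $O(N^{-1/2})$. This follows from Lemma~\ref{lem:comm} with exponents $1$ and $3$, and from orthogonality. By Lemma~\ref{lem:transfer}, this matrix is $O(kN^{-1/2})$. Conjugation by $\mathsf F$ gives the same bound for $r_1[-a]$. Both claims follow for these two parts.

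The kernels of $r_2[a]$ have norm at most $\|\Sigma\|_F/N$. So w.h.p.\ $\|r_2\|_\infty=O(kN^{-3/2})$. For any array $F$, feasible $W$ and unit $h,y$,
\[
|\tr(H(F)W)|\le N\|F\|_2\|W_{(2)}\|_F\le\sqrt\Gamma\,N\|F\|_\infty,\qquad\|M_F(hy^H)\|_F\le N\|F\|_\infty .
\]
This proves (e).

\emph{Parts (a) and (c).} We first show that $\wick{S}=S+O(N^{-1/2})$. Put $T_r=\|\sum_G(GXG^H)^{\otimes r}\|$. Then $T_0=2N^2$, $T_1=O(N)$, and $T_r=O(1)$ for $2\le r\le5$. Expand $\wick{X^{\otimes5}}$ by the second formula in~\eqref{eq:wick}, conjugate by $G^{\otimes5}$, and sum over $G$.

Consider a summand with $r$ surviving copies of $x$ and $r'$ of $\bar x$. Up to permutations of the row factors and of the column factors, it is $\sum_G(Gx)^{\otimes r}((Gx)^{\otimes r'})^H\otimes Z_G$. Each $Z_G$ has the norm of one fixed tensor product $Z$ of cumulants. The summand thus has norm at most $\|Z\|\sqrt{T_rT_{r'}}$.

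Split this bound between the two sides. The side of $x$ contributes $O(N^{-(5-r)/2}\sqrt{T_r})$, times $\sqrt N$ if it contains a one-sided cumulant. There is at most one such cumulant on that side, and it forces $r\le1$. So the side contributes $O(1)$ if $r=5$ and $O(N^{-1/2})$ otherwise. The same holds for the side of $\bar x$. The summand with $r=r'=5$ gives $S$, which proves the claim.

For $\vartheta>0$ and $0\le t\le1+O(k^2N^{-1/2})$,
\[
t^4-O(k^2N^{-1/2})\le t\le\vartheta+t^4/\vartheta^3 .
\]
Apply this to $\Lambda$, and use~\eqref{eq:HL} and~\eqref{eq:SL}. After compression to $\mathcal P_k$,
\[
S_0-H_0\preceq O(\ell^{-1/2})I,\qquad H_0-\vartheta^{-3}S_0\preceq(\vartheta+O(\ell^{-1/2}))I,
\]
and both left sides are bounded. By Lemma~\ref{lem:couple}, $\E[H_0\mid x]=K^{-2}H$ and $\E[S_0\mid x]=K^{-5}\wick{S}$. Lemma~\ref{lem:transfer} with $\vartheta=\theta/K^2$ gives (a).

Multiplication by $H_0$ raises the degree by at most four, and $\Lambda$ preserves it. So~\eqref{eq:HL} at degree $k+16$, with $k=16q$, gives $\|H_0^4-\Lambda^4\|_{[k]}=O(\ell^{-1/2})$. Now~\eqref{eq:SL} and Lemma~\ref{lem:transfer}, applied to $H_0^4-S_0$, give (c).
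\end{IEEEproof}

\subsection{The Derivative of the AF}\label{sec:jac}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:jac}]
Label the vertices $e\in\{0,1\}^3$ of a cube by $n_e=n+e\cdot\mathbf s$, where $n\in\Z_N$ and $\mathbf s\in\Z_N^3$. Let $y^{(e)}$ denote $y$ at even vertices and $\bar y$ at odd ones. Parseval's identity in $f$ gives
\[
\sum_aA_y[a]A_{z}[a]=N\sum_{n,\mathbf s}\ \prod_{e_3=0}y^{(e)}[n_e]\prod_{e_3=1}z^{(e)}[n_e].
\]
Differentiate in $y$ and in $z$, at $x=g/\sqrt N$ and in the direction $h$. Then $4\sum_ad_a(h)^2$ is a sum over the sixteen pairs $(P,Q)$ of a bottom and a top vertex. Each pair contributes the bilinear form, in $h^{(P)}$ and $h^{(Q)}$, of the matrix
\[
\Theta[i,j]=N^{-2}\sum_{n,\mathbf s:\ n_P=i,\ n_Q=j}\ \prod_{e\ne P,Q}g^{(e)}[n_e].
\]
Expand the product by the first formula in~\eqref{eq:wick}. The summands are indexed by the partial matchings $\pi$ of the other six vertices that pair even with odd vertices. Matched vertices must have equal labels, and the unmatched ones form a Wick product.

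A kernel of such a summand assigns each unmatched vertex to the row side, with $P$, or to the column side, with $Q$. Consider the differences of the matched pairs together with the differences of the vertices on the row side, and let $r$ be their rational rank. Define $r'$ likewise for the columns. A linear system of rank $r$ with coefficients in $\{0,\pm1\}$ has $O(N^{3-r})$ solutions $\mathbf s\in\Z_N^3$. So the kernel, whose entries are nonnegative, has row sums $O(N^{1-r})$ and column sums $O(N^{1-r'})$. By the Schur test, its norm is $O(N^{-1/2})$ unless $r+r'\le2$.

If $\pi$ is empty, then $r+r'\ge3$. Indeed, sides of rank $0$, $1$, $2$ hold at most $1$, $2$, $4$ of the eight vertices. If $\pi$ is not empty, then $r+r'\le2$ forces $r=r'=1$. All matched pairs are then parallel to one direction, and each unmatched vertex is joined to $P$ or $Q$ in that direction. The direction joins vertices of opposite parity. It cannot be a main diagonal, which joins only one pair. So it is an edge direction, and $\pi$ consists of the edges in that direction that avoid $P$ and $Q$.

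These exceptional summands can be evaluated directly. If $PQ$ is itself an edge in that direction, the summand is the identity matrix. Otherwise its $(i,j)$ entry is $N^{-1}\wick{\overline{g^{(P)}[i]}\;\overline{g^{(Q)}[j]}}$. Its bilinear form is then $O(1/N)$, because $h^Hg=0$.

All other summands are $O(k^3N^{-1/2})$ w.h.p., by~\eqref{eq:kernel} and Lemma~\ref{lem:transfer}. Exactly four of the sixteen pairs are edges. Hence $4\sum_ad_a(h)^2=4+o(1)$.
\end{IEEEproof}

\section{Conclusion}

For random pulses, inverting the conventional AF takes polynomial time, even with constant relative noise and with most samples missing. A lifting of constant order replaces the random start of earlier methods. For white pulses with random sampling and no noise, it supplies an anchor from which the program of~\cite{wavex} is exact.

The results are asymptotic. The exponent of the running time is large and was not optimized, and no numerical experiments are reported. For pulses that are not white, and for arbitrary sampling patterns, we prove synthesis of the AF and list recovery, but not uniqueness. It remains open whether a small lifting order suffices in practice, and whether polynomial time is possible from $o(N^2)$ noisy samples.

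\begin{thebibliography}{99}
\bibitem{woodward} P.~M. Woodward, \emph{Probability and Information Theory, with Applications to Radar}. Pergamon, 1953.
\bibitem{sussman} S.~M. Sussman, ``Least-square synthesis of radar ambiguity functions,'' \emph{IRE Trans. Inf. Theory}, vol.~8, 1962.
\bibitem{bgj} A.~Bonami, G.~Garrig\'os, and P.~Jaming, ``Discrete radar ambiguity problems,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~23, 2007.
\bibitem{pmsa} S.~Pinilla, K.~V. Mishra, B.~M. Sadler, and H.~Arguello, ``Phase retrieval for radar waveform design,'' arXiv:2201.11384.
\bibitem{wavemax} S.~Pinilla, K.~V. Mishra, and B.~M. Sadler, ``WaveMax: Radar waveform design via convex maximization of FrFT phase retrieval,'' arXiv:2501.14164.
\bibitem{wavex} S.~Pinilla, ``Radar waveform design via convex semidefinite relaxation,'' arXiv:2611.20179.
\bibitem{br} S.~Bahmani and J.~Romberg, ``Phase retrieval meets statistical learning theory: A flexible convex relaxation,'' in \emph{Proc. AISTATS}, 2017.
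\bibitem{gs} T.~Goldstein and C.~Studer, ``PhaseMax: Convex phase retrieval via basis pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{gm} R.~Ge and T.~Ma, ``Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms,'' in \emph{Proc. APPROX/RANDOM}, 2015.
\bibitem{mss} T.~Ma, J.~Shi, and D.~Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{Proc. FOCS}, 2016.
\bibitem{jmx} A.~V. Jha, D.~Mazzali, and J.~Xu, ``Tensor decomposition beyond the spectral threshold,'' arXiv:2612.07768.
\bibitem{mw} A.~Moitra and A.~S. Wein, ``Spectral methods from tensor networks,'' in \emph{Proc. STOC}, 2019.
\bibitem{dps} A.~C. Doherty, P.~A. Parrilo, and F.~M. Spedalieri, ``Complete family of separability criteria,'' \emph{Phys. Rev. A}, vol.~69, 2004.
\bibitem{wem} A.~S. Wein, A.~El Alaoui, and C.~Moore, ``The Kikuchi hierarchy and tensor PCA,'' in \emph{Proc. FOCS}, 2019.
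\bibitem{kx} P.~K. Kothari and J.~Xu, ``Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices,'' in \emph{Proc. SODA}, 2026.
\bibitem{fock} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, ``Matrix concentration and equivalent operators on Fock spaces,'' arXiv:2610.01982.
\bibitem{chaos} A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel, ``Matrix chaos inequalities and chaos of combinatorial type,'' arXiv:2412.18468.
\bibitem{lm} J.~Lukkarinen and M.~Marcozzi, ``Wick polynomials and time-evolution of cumulants,'' \emph{J. Math. Phys.}, vol.~57, 2016.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
\bibitem{bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
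\bibitem{yatracos} Y.~G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.}, vol.~13, 1985.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\end{thebibliography}

\end{document}
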